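# Near-Optimal Online Influence Maximization under Triggering Models with Hidden Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In online influence maximization with node-level feedback, a learner sees when each user adopts a product but not who persuaded whom. Existing regret bounds are high-degree polynomials in the number of users $n$, and the optimal rate has been unknown. We study triggering models in which every user has a hidden preference over $D$ known channels of influence. For any family $\mathcal A$ of admissible seed sets, we obtain regret $\tilde O(n\sqrt{DT\log|\mathcal A|})$ plus a term polynomial in $n$, $D$ and $\log T$. A lower bound matches the leading term up to logarithmic factors. Per user, the whole network therefore costs as much to learn as one $D$-dimensional linear bandit, although it has $n(D-1)$ unknowns. For the linear threshold model with $k$ seeds, on an unknown graph that may be dense and cyclic, the leading term improves from $\tilde O(n^{9/2}\sqrt T)$ to $\tilde O(n\sqrt{nkT})$. This rate is optimal for long horizons as soon as one node is barred from being a seed.

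## 1 Introduction

Influence maximization asks for a set of seed users who start a large cascade (Kempe, Kleinberg, and Tardos 2003). In its online version, the diffusion parameters are learned over repeated campaigns. Under *node-level feedback*, each campaign reveals only the activation times.

Consider a company promoting an app. One user mostly follows technology reviewers, while another mostly follows local communities. The company knows who speaks on each channel, but not how each user divides her attention. Users who adopt then speak on those channels themselves, so one user's preference can affect the entire network.

**Existing analyses estimate each node separately and add up the errors.** For the linear threshold (LT) model this gives worst-case regret $\tilde O(n^{9/2}\sqrt T)$ on a known graph (Li et al. 2020). To our knowledge, this is the best published bound for general graphs (Appendix A discusses related work). Two questions arise: *(1) what is the minimax regret under node-level feedback?* *(2) must the regret per user grow with the number of unknown preference vectors?*

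Our starting point is the hidden-preference bandit of Cao, Shi, and Shroff (2025). There, a response is the inner product of a random preference and a feature revealed only after acting. They reweight observations to control the resulting feature-dependent noise. They also replace the unseen feature by an estimated one and explore for two purposes at once. Every node of a cascade is a user of this kind, and parts of our algorithm loosely resemble these devices.

We make three contributions.

- **An upper bound.** For every $D$-channel triggering model and every family $\mathcal A$, we achieve leading regret $\tilde O(n\sqrt{DT\log|\mathcal A|})$. We need no acyclicity, no lower bound on the weights, and no access to single-node seed sets.
- **A matching lower bound.** Regret $\Omega(n\sqrt{DkT})$ is unavoidable with $k$ seeds and one barred node. With no barred node, the bounds match up to logarithmic factors for every fixed $k\ge2$.
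- **Linear thresholds.** We obtain leading regret $\tilde O(n\sqrt{nkT})$ on arbitrary unknown graphs. A second tuning gives $\tilde O(n^4\sqrt T)$ at every horizon.

These results are statistical. The algorithm is not polynomial-time, and its optimality requires $T$ to exceed a large polynomial in $n$ and $D$.

## 2 Problem Formulation

Let $V=[n]$ and $n,D,T\ge2$. Write $\Delta$ for the probability simplex in $\mathbb R^D$. The letters $c,C$ denote positive universal constants.

**Assumption 1 (Known channels).** The learner knows distributions $\nu_1,\dots,\nu_D$ on subsets of $V$. The null channel $\nu_1$ is the point mass at $\emptyset$.

**Assumption 2 (Hidden preferences).** Each node $y$ has an unknown $w_y\in\Delta$. In every round it draws a triggering set $B_y\sim\sum_d w_{yd}\nu_d$, independently across nodes and rounds.

The LT model is the case of singleton channels (Section 5). Arbitrary laws on triggering sets of size at most $r$ are covered with $D=\sum_{i\le r}\binom ni$. In the app example, $D$ can be much smaller than $n$.

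**Cascade and feedback.** The learner chooses $S$ from a known family $\mathcal A\subseteq2^V$. Set $A_{-1}=\emptyset$, $A_0=S$, and
$$A_{\tau+1}=A_\tau\cup\{y:B_y\cap A_\tau\ne\emptyset\}.$$
The final set is $A=A_{n-1}=A_n$. The learner observes $(A_0,\dots,A_n)$, whose law we denote by $P_{w,S}$. It does not observe $\omega=(B_y)_{y\in V}$.

**Regret.** Let $\sigma(S,w)=\mathbb E|A|$, and let $F(S,w)=1-\sigma(S,w)/n$ be the expected fraction of nodes missed. If $S^{(t)}$ is played in round $t$, the regret is
$$\mathrm{Reg}(T)=T\max_{S\in\mathcal A}\sigma(S,w)-\mathbb E\sum_{t=1}^T\sigma(S^{(t)},w).$$

## 3 A Lower Bound

**Proposition 1.** *Let $k\ge2$, $4k+4\le D\le n/2$, and $T\ge n^8$.*

*(a) There are $D$ channels, each null or a fixed singleton, and a node $y$ with the following property. For $\mathcal A=\{S:|S|\le k,\ y\notin S\}$, every algorithm has $\mathrm{Reg}(T)\ge cn\sqrt{DkT}$ for some $w$.*

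*(b) If also $k\le\sqrt n/20$, there are $D$ channels such that, for $\mathcal A=\{S:|S|\le k\}$, every algorithm has $\mathrm{Reg}(T)\ge cn\sqrt{DT/k}$ for some $w$.*

The proof is in Appendix B. In these instances only one node has an unknown preference. One might expect a network with $n$ such nodes to be much harder. The next section shows that, for long horizons, it is harder by at most logarithmic factors.

## 4 General Case with Hidden Channel Preferences

For $U\subseteq V$, define $x(U)\in[0,1]^D$ by $x_d(U)=\nu_d\{B:B\cap U=\emptyset\}$. Then $B_y$ misses $U$ with probability $w_y^\top x(U)$.

A history $\mathcal H_\tau=(A_0,\dots,A_\tau)$ occurs exactly when each $B_y$ satisfies a separate constraint. The channel probabilities of that constraint form the vector
$$z_{y,\tau}=\begin{cases}\mathbf 1,&y\in S,\\ x(A_{i-1})-x(A_i),&y\in A_{i+1}\setminus A_i,\ 0\le i<\tau,\\ x(A_{\tau-1}),&y\notin A_\tau.\end{cases}$$
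Hence the history has probability $\prod_yw_y^\top z_{y,\tau}$, and the sets $B_y$ remain independent given $\mathcal H_\tau$. Write $z_y=z_{y,n}$.

### 4.1 Unique Challenges

**Noise generated by the cascade.** The features of a node and the variance of its response both depend on the random choices of other nodes. Many nodes can be decisive for the same target. Bounding their contributions separately loses a polynomial factor in $n$.

**One design for all nodes.** A seed reveals nothing about its own preference. Different nodes are therefore observed under different seed sets. Mixing one optimal design per node gives effective dimension $nD$, whereas we need $D$.

### 4.2 Our Algorithm

We estimate each preference by its posterior mean under the uniform prior:
$$\hat w_{t,y}=\frac{\int_\Delta u\prod_{i<t}u^\top z_y^{(i)}\,du}{\int_\Delta\prod_{i<t}u^\top z_y^{(i)}\,du},\tag{1}$$
where $z_y^{(i)}$ comes from round $i$. All its coordinates are positive.

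Fix a round and write $\hat w=\hat w_t$. Let $\hat{\mathbb P}$ and $\hat{\mathbb E}$ refer to $\omega$ drawn under $\hat w$. For the analysis, put
$$\delta_y=w_y-\hat w_y,\qquad s_y=\frac{\delta_y^\top z_y}{\hat w_y^\top z_y},\qquad s=\sum_ys_y.$$
The likelihood ratio of $w$ to $\hat w$ is $\prod_y(1+s_y)$. Thus $\hat{\mathbb E}[fs]$ is the first-order change in the mean of a statistic $f$. We will correct $F(S,\hat w)$ by a statistic with nearly the same first-order change as $F(S,\cdot)$.

#### Key design I: Weighted-Innovation Estimator

Fix a target node $v$. Draw an arc $u\to y$ whenever $u\in B_y$, and let $R$ be the set of nodes that can reach $v$, including $v$. Then $v\notin A$ if and only if $S\cap R=\emptyset$.

Let $\omega^y$ be $\omega$ with $B_y$ replaced by $\emptyset$. Let $R^y$ and $A^y(S)$ be the corresponding reachability set and final set. Define a pseudo-feature and an event by
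$$\phi_y(S)=\mathbb 1\{y\in R^y,\ S\cap R^y=\emptyset\}\,x(A^y(S)),\qquad \mathcal E_y=\{y\in R,\ S\cap R=\emptyset\}.$$
The pseudo-feature depends on $\omega$ only through $\omega^y$.

For $0\le\tau<n$ and $y\notin A_\tau$, define
$$\rho_{y\tau}=\frac{\hat w_y^\top x(A_\tau)}{\hat w_y^\top x(A_{\tau-1})},\qquad \xi_{y\tau}=\frac{\mathbb 1\{y\notin A_{\tau+1}\}}{\rho_{y\tau}}-1,\qquad o_{y\tau}=\frac1{\rho_{y\tau}}-1.$$
The null channel ensures $\rho_{y\tau}>0$. Set $\xi_{y\tau}=o_{y\tau}=0$ for $y\in A_\tau$. Under $\hat{\mathbb P}$ and given $\mathcal H_\tau$, the innovations $\xi_{y\tau}$ are independent, with mean zero and variance $o_{y\tau}$.

Given real functions $g_y$ of $\omega^y$, let
$$\Psi_{v,S}[g]=\sum_{y,\tau}\hat{\mathbb E}[g_y\mathbb 1_{\mathcal E_y}\mid\mathcal H_\tau]\,\xi_{y\tau}.$$
This statistic depends only on $\hat w$ and the observed cascade. Its noise is measured by
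$$h_{y\tau}=\hat{\mathbb P}(\mathcal E_y\mid\mathcal H_\tau),\qquad W_y(S)=\mathbb 1_{\mathcal E_y}\sum_\tau h_{y\tau}o_{y\tau},\qquad W(S)=\sum_yW_y(S).$$

**Lemma 1.** *The statistic $\Psi=\Psi_{v,S}[g]$ satisfies $\hat{\mathbb E}\Psi=0$, $|\Psi|\le n^2\max_y\|g_y\|_\infty$, and*
$$\hat{\mathbb E}[\Psi s]=\sum_y\hat{\mathbb E}[g_y\,\delta_y^\top\phi_y(S)],\qquad \hat{\mathbb E}\Psi^2\le\hat{\mathbb E}\sum_yg_y^2W_y(S).$$
*Moreover, $\hat{\mathbb E}[\mathbb 1\{v\notin A\}s]=\sum_y\hat{\mathbb E}[\delta_y^\top\phi_y(S)]$.*

The next lemma is the main structural fact. The weighted noise, summed over all nodes and steps, is of constant order.

**Lemma 2.** *For every $v$ and $S$, $\hat{\mathbb E}\exp(W(S)/2)\le2$.*

#### Key design II: Regression and Coverage Exploration

Let $\mathcal B\subseteq\mathcal A$ be the seed sets not yet eliminated. Half of our exploration transfers information among them. The other half keeps the fitted model accurate on all of them.

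*Regression design.* Fix $J\ge1$, a set $S_0=S$ to be evaluated, and reference sets $\mathbf S=(S_1,\dots,S_J)$. Using one common $\omega$, form the $(J+1)\times D$ matrix with rows $\phi_y(S_j)^\top$. Let $\Pi^y$ be the orthogonal projection onto its column space. It is a function of $\omega^y$, and
$$\phi_y(S_0)=\sum_{j=0}^J\Pi^y_{0j}\phi_y(S_j).\tag{2}$$
When $S_j$ is played, our correction for $S$ is
$$\psi_S=\frac1n\sum_v\Psi_{v,S_j}\big[(J\Pi^y_{0j})_y\big].\tag{3}$$
Here and below, $\phi_y$, $\Pi^y$ and $W_y$ depend on $v$. Define variance and bias proxies
$$\mathsf v(S,\mathbf S)=\frac Jn\sum_{v,y}\sum_{j=1}^J\hat{\mathbb E}[(\Pi^y_{0j})^2W_y(S_j)],\qquad \mathsf b(S,\mathbf S)=\frac1n\sum_{v,y}\hat{\mathbb E}\,\Pi^y_{00}.$$

**Lemma 3.** *There is a distribution $\lambda$ on $\mathcal B^J$ such that every $S\in\mathcal B$ satisfies*
$$\mathbb E_\lambda\mathsf v(S,\mathbf S)\le4D\log(2J+2),\qquad \mathbb E_\lambda\mathsf b(S,\mathbf S)\le2n\min\{1,D/J\}.$$

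*Coverage design.* Let $\chi(a)=\min\{a^2,|a|\}$ and $\ell=\log(nDT)$. For the cascade from $S$ and $\theta\in\mathbb R^D$, define
$$L_{S,y}(\theta)=\hat{\mathbb E}\,\chi\!\left(\frac{\theta^\top z_y}{\hat w_y^\top z_y}\right),\qquad L_{\pi,y}=\mathbb E_{S\sim\pi}L_{S,y}.$$

**Lemma 4.** *There is a distribution $\pi$ on $\mathcal B$ such that every $S\in\mathcal B$ satisfies*
$$\sum_y\ \sup_{\theta\in\Delta-\hat w_y}\frac{L_{S,y}(\theta)}{L_{\pi,y}(\theta)+1/T}\le CnD^2\ell.$$

Neither design depends on the unknown $w$.

**Algorithm 1.** Start with $\mathcal B=\mathcal A$. Run phases of lengths $m=1,2,4,\dots$ until round $T$.

1. In each round, compute $\hat w$ from (1), and obtain $\lambda$ and $\pi$ from Lemmas 3 and 4. Toss a fair coin.
   - On heads, play a set drawn from $\pi$. Record $\hat F_t(S)=F(S,\hat w)$ for all $S\in\mathcal B$.
   - On tails, draw $\mathbf S\sim\lambda$ and a uniform $j\in[J]$, and play $S_j$. Record $\hat F_t(S)=F(S,\hat w)+2\psi_S$ for all $S\in\mathcal B$.
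2. At the end of a phase, let $\bar F(S)$ be the average of that phase's records. Remove $S$ if $\bar F(S)>\min_{S'\in\mathcal B}\bar F(S')+2\varepsilon(m)$, with $\varepsilon$ as in Theorem 1.

### 4.3 Theoretical Results

We first control the estimate (1). Write
$$H_S^2=\sum_a\Big(\sqrt{P_{w,S}(a)}-\sqrt{P_{\hat w,S}(a)}\Big)^2,$$
where $a$ ranges over cascades. Let $\eta_t$ be the conditional mean of $H^2_{S^{(t)}}$ given the rounds before $t$.

**Lemma 5.** *With probability at least $1-1/T$, $\sum_{t=1}^T\eta_t\le2nD\ell$.*

This distance also controls the error of linearization. Put $L_S=\sum_yL_{S,y}(\delta_y)$.

**Lemma 6.** *For every $S$ and $y$, $L_{S,y}(\delta_y)\le264H_S^2$. Every function $f$ of the cascade from $S$ satisfies*
$$\big|\mathbb E_wf-\hat{\mathbb E}f-\hat{\mathbb E}[fs]\big|\le4n\|f\|_\infty L_S.$$

**Theorem 1.** *Let $\Lambda=\log(2|\mathcal A|T^2)$ and*
$$K_1=\sqrt{D\Lambda\log(2J+2)}+\ell\sqrt{n^3D^3\min\{1,D/J\}},\qquad K_2=(Jn^5D+n^3D^3)\ell^2.$$
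*Set $\varepsilon(m)=C_0(K_1/\sqrt m+K_2/m)$ for a sufficiently large universal $C_0$. Under Assumptions 1 and 2, Algorithm 1 has $\mathrm{Reg}(T)\le Cn(K_1\sqrt T+K_2\ell)$. In particular, $J=n^3D^3$ gives*
$$\mathrm{Reg}(T)=O\Big(n\ell\sqrt{DT\log(2|\mathcal A|)}+n^9D^4\ell^3\Big).$$

All proofs are in Appendix C. The main difficulty is that each node has its own regression matrix. However, Lemma 1 charges variance only when the target stays inactive. On that event, every node in $R$ has the same feature $x(A)$. One projection of rank at most $D$ then dominates all their leverage scores, and Lemma 2 bounds their total noise.

**Remark 1.** In the range of Proposition 1, the minimax regret over channels and families of seed sets of size at most $k$ is $\tilde\Theta(n\sqrt{DkT})$ for $T\ge n^{16}D^7$. Under the cardinality constraint alone, it is $\tilde\Theta(n\sqrt{DT})$ for every fixed $k\ge2$. We have not optimized the threshold on $T$.

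## 5 A Special Case with Linear Thresholds

In the LT model, node $y$ has nonnegative incoming weights with total at most one. It activates once the weight $w_y(A_\tau)$ of its active neighbors reaches an independent uniform threshold. Given the history, the inactive nodes therefore activate independently, with probabilities
$$\frac{w_y(A_\tau)-w_y(A_{\tau-1})}{1-w_y(A_{\tau-1})}.$$
The triggering model with the null channel and the $n$ singleton channels has the same transitions (Kempe, Kleinberg, and Tardos 2003). Absent edges have weight zero, so the graph need not be known.

**Theorem 2.** *Consider the LT model on an unknown directed graph, with any family of seed sets of size at most $k$.*

*(a) With $J=n^3(n+1)^3$, Algorithm 1 has regret $\tilde O(n\sqrt{nkT}+n^{13})$.*

*(b) With $J=1$, it has regret $\tilde O(n^4\sqrt T)$ for every $T$.*

*(c) If $2\le k\le n/8-1$ and $T\ge n^8$, regret $\Omega(n\sqrt{nkT})$ is unavoidable on some known graph with one barred node.*

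*Proof.* For (a), apply Theorem 1 with $D=n+1$ and $|\mathcal A|\le(n+1)^k$. For (b), it gives $\mathrm{Reg}(T)\le Cn(n^3\ell\sqrt T+n^6\ell^3)$. Combine this with $\mathrm{Reg}(T)\le nT$ and $\min\{T,n^6\ell^3\}\le n^3\ell^{3/2}\sqrt T$. Part (c) is Proposition 1(a) with $D=\lfloor n/2\rfloor$. ∎

**Remark 2.** The barred node can represent a user whose price exceeds the budget. When every node can be seeded, (a) and (b) still hold, but we do not prove that (a) is optimal within the LT subclass.

## 6 Conclusion

We determined the long-horizon minimax regret of online influence maximization with node-level feedback for $D$-channel triggering models under general seed constraints, up to logarithmic factors. The leading regret per user depends on the number of channels, and only logarithmically on the number of users. Efficient algorithms, a smaller additive term, and the exact rate for unconstrained LT seeding remain open.

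## Appendix A: Related Work

**Online influence maximization.** Wen et al. (2017) and Wang and Chen (2017) analyze independent cascades with edge-level feedback. Node-level feedback was considered by Vaswani, Lakshmanan, and Schmidt (2015). Li et al. (2020) obtain $\sqrt T$ regret for LT using an oracle that optimizes jointly over seeds and weights; we compare with their bound for an exact oracle. Zhang et al. (2022) treat independent cascades with a standard oracle under a non-degeneracy assumption. General independent cascades do not have a small number of channels, so our results do not subsume theirs.

**Causal bandits.** Feng and Chen (2023) study models containing LT on known acyclic graphs. For unknown acyclic graphs without a weight gap, Feng, Xiong, and Chen (2023) obtain $\tilde O(T^{2/3})$ regret. Both observe only final values, while we observe activation times and allow cycles.

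**Techniques.** Reweighting, estimated features and two-purpose exploration also appear, in different forms, in Cao, Shi, and Shroff (2025). Their weights are inverse squared feature norms, whereas ours come from conditional reachability. We also use reverse reachable sets (Borgs et al. 2014), one-step correction (Bickel et al. 1993), and phased elimination (Lattimore and Szepesvári 2020). The last identity in Lemma 1 is a form of Russo's formula. Estimate (1) is Cover's (1991) universal portfolio, analyzed as in Blum and Kalai (1999) and converted to Hellinger error as in Foster et al. (2021). The lower bound uses the change of measure of Auer et al. (2002) on a subset-selection problem with shared noise, as in Cohen, Hazan, and Koren (2017).

## Appendix B: Proof of Proposition 1

**Step-1 (Construction).** Put $N=D-4\ge4k$, $k'=k-1$, and $\epsilon=\frac1{12}\sqrt{N/(k'T)}$. Take $N$ pool nodes and a node $z$, all using the null channel. For $\beta\in\{0,1\}^N$, a hub $y$ gives weight $1/4$ to $\{z\}$ and weight $1/(4N)+\epsilon\beta_u$ to each pool singleton $\{u\}$. The rest goes to the null channel and is at least $1/4$, since $\epsilon\le1/(4N)$. The hub has $M-1$ followers with triggering set $\{y\}$.

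Call a seed set *regular* if it consists of $z$ and $k'$ pool nodes. We complete each construction so that, at $\beta=0$, all regular sets have the same spread $\sigma_0$, and every other admissible set has spread at most $\sigma_0-1/4$.

For (a), bar $y$, take $M=n-N-1\ge n/2$, and add one unused singleton channel. If the hub activates with probability $p(S)$, then $\sigma(S)\le k+Mp(S)$, with equality for regular sets. An irregular set lowers $p(S)$ by at least $1/(4N)$. Its deficit is at least $M/(4N)\ge1/4$.

For (b), put $M_0=\lfloor n/8\rfloor\ge50k^2$ and $M=\lfloor M_0/(6k)\rfloor\ge cn/k$. Give $z$ its own $M_0$ followers. Let another $M_0$ nodes use a channel containing each pool node independently with probability $1/k$. All remaining nodes use the null channel. A set with $j$ pool nodes has spread
$$M_0\mathbb 1\{z\in S\}+M_0\big(1-(1-1/k)^j\big)$$
plus a term in $[0,M+k]$. For an irregular set, the displayed quantity is at least $M_0/(3k)$ below its regular value. This exceeds $M+k+1/4$.

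**Step-2 (Regret decomposition).** For general $\beta$, a regular set has spread $\sigma_0+M\epsilon\sum_{u\in S}\beta_u$, with the sum over pool nodes. An irregular set has spread at most $\sigma_0-1/8$, because $nk\epsilon\le1/8$.

Draw the $\beta_u$ independently with mean $k'/(2N)$. Let $T_0$ count irregular rounds, and let $T_u$ count regular rounds containing $u$. The average regret is at least
$$\tfrac18\mathbb ET_0+M\epsilon\Big(T\,\mathbb E\min\{k',|\beta|\}-\mathbb E\sum_u\beta_uT_u\Big),\tag{4}$$
and the bracket is nonnegative. If $\mathbb ET_0\ge T/N^2$, both claims follow from $T\ge n^8$. Assume otherwise.

**Step-3 (Information).** Only the hub's activation at the first step has a law depending on $\beta$. Flipping $\beta_u$ contributes KL divergence at most $6\epsilon^2$ in a regular round containing $u$, and at most $6N\epsilon^2$ in an irregular round.

Let $\mathrm{KL}_u$ be the divergence from the law of the interaction given $\beta_u=0$ to its law given $\beta_u=1$. Conditioning on $\beta_u=0$ multiplies a nonnegative expectation by at most $4/3$. Convexity and the chain rule give
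$$\sum_u\mathrm{KL}_u\le8\epsilon^2(k'T+N^2\mathbb ET_0)\le16\epsilon^2k'T.$$
By Pinsker's inequality and Cauchy–Schwarz,
$$\mathbb E\sum_u\beta_uT_u\le\frac{k'}{2N}\Big(\frac43k'T+T\epsilon\sqrt{8Nk'T}\Big)\le\Big(\frac16+\frac18\Big)k'T.$$
For integers $b\ge0$, we have $\min\{k',b\}\ge b-b(b-1)/(2k')$. Hence $\mathbb E\min\{k',|\beta|\}\ge3k'/8$. Expression (4) is therefore at least $M\epsilon k'T/12=M\sqrt{Nk'T}/144$. Substituting the two values of $M$ proves both claims. ∎

## Appendix C: Analyses for Section 4

Let $r_{y,\tau}=w_y^\top z_{y,\tau}/\hat w_y^\top z_{y,\tau}$, so that $r_{y,0}=1$ and $r_{y,n}=1+s_y$. For an inactive node, the two possible values of $z_{y,\tau+1}$ sum to $z_{y,\tau}$. Each has conditional probability $\hat w_y^\top z_{y,\tau+1}/\hat w_y^\top z_{y,\tau}$. Since $\hat w_y$ is positive, a value of probability zero is the zero vector.

Thus $r_{y,\tau}$ is a $\hat{\mathbb P}$-martingale. Given $\mathcal H_\tau$, its increment is a centered function of one binary variable. Consequently,
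$$s_y=\sum_\tau c_{y\tau}\xi_{y\tau}\tag{5}$$
for some $\mathcal H_\tau$-measurable coefficients $c_{y\tau}$.

### C.1 Proof of Lemma 1

**Step-1 (Pivotal identities).** A simple path starting at $y$ uses no arc into $y$. Hence $y\in R$ if and only if $y\in R^y$. There are three cases.

- If $y\notin R^y$, then $R=R^y$.
- If $y\in R^y$ and $S\cap R^y\ne\emptyset$, then $v\in A$.
- If $y\in R^y$ and $S\cap R^y=\emptyset$, then $v\notin A$ exactly when $B_y$ misses $A^y(S)$. In that event $A=A^y(S)$.

So $\mathcal E_y$ is the third case together with $B_y\cap A^y(S)=\emptyset$. On $\mathcal E_y$ we have
$$y\notin A,\qquad\phi_y(S)=x(A),\qquad s_y=\frac{\delta_y^\top x(A^y(S))}{\hat w_y^\top x(A^y(S))}.\tag{6}$$
Integrating out $B_y$ gives, for every function $g_y$ of $\omega^y$,
$$\hat{\mathbb E}[g_y\mathbb 1_{\mathcal E_y}s_y]=\hat{\mathbb E}[g_y\,\delta_y^\top\phi_y(S)].\tag{7}$$

Replacing only $\hat w_y$ by $w_y$ has likelihood ratio $1+s_y$. By the three cases, it changes the probability of $v\notin A$ by $\hat{\mathbb E}[\delta_y^\top\phi_y(S)]$. Summing over $y$ proves the last claim of the lemma.

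**Step-2 (The statistic).** Put $\alpha_{y\tau}=\hat{\mathbb E}[g_y\mathbb 1_{\mathcal E_y}\mid\mathcal H_\tau]$. Each term $\alpha_{y\tau}\xi_{y\tau}$ is centered. For inactive $y$, we have $|\alpha_{y\tau}|\le\|g_y\|_\infty\rho_{y\tau}$ and $|\rho_{y\tau}\xi_{y\tau}|\le1$. There are $n^2$ terms, which gives the uniform bound.

Orthogonality of the innovations and (5) yield
$$\hat{\mathbb E}[\Psi s]=\sum_{y,\tau}\hat{\mathbb E}[\alpha_{y\tau}c_{y\tau}o_{y\tau}]=\sum_y\hat{\mathbb E}\Big[g_y\mathbb 1_{\mathcal E_y}\sum_\tau c_{y\tau}o_{y\tau}\Big].$$
On $\mathcal E_y$, the node never activates, so $\xi_{y\tau}=o_{y\tau}$ for all $\tau$. The inner sum is then $s_y$, and (7) applies.

Finally, conditional Cauchy–Schwarz gives $\alpha_{y\tau}^2\le h_{y\tau}\hat{\mathbb E}[g_y^2\mathbb 1_{\mathcal E_y}\mid\mathcal H_\tau]$. Therefore
$$\hat{\mathbb E}\Psi^2=\sum_{y,\tau}\hat{\mathbb E}[\alpha_{y\tau}^2o_{y\tau}]\le\hat{\mathbb E}\sum_yg_y^2W_y(S).\qquad∎$$

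### C.2 Proof of Lemma 2

**Step-1 (Posterior of the reverse exploration).** Let $\Gamma=(R,(B_y)_{y\in R})$. For a possible value $\gamma=(U,(b_y)_{y\in U})$, every $b_y$ is contained in $U$, and
$$\{\Gamma=\gamma\}=\{B_y=b_y\text{ for all }y\in U\}.$$
Call $\gamma$ *safe* if $U\cap S=\emptyset$. If a safe $\gamma$ occurs, no node of $U$ ever activates. By conditional independence, its posterior probability is
$$\mu_\tau(\gamma):=\hat{\mathbb P}(\Gamma=\gamma\mid\mathcal H_\tau)=\mathbb 1\{U\cap A_\tau=\emptyset\}\prod_{y\in U}\frac{\hat{\mathbb P}(B_y=b_y)}{\hat w_y^\top x(A_{\tau-1})}.$$
In particular, $\mu_{\tau+1}(\gamma)=\mu_\tau(\gamma)\prod_{y\in U}(1+\xi_{y\tau})$.

Let $p_\tau=\hat{\mathbb P}(v\notin A\mid\mathcal H_\tau)$. It is the sum of $\mu_\tau(\gamma')$ over safe $\gamma'$. Restricting this sum to those $\gamma'$ whose node set $U'$ contains $y$ gives $h_{y\tau}$.

**Step-2 (A bounded submartingale).** Condition on a safe $\gamma$. By Bayes' rule, the law of the next step is tilted by $\prod_{y\in U}(1+\xi_{y\tau})$. Since $\hat{\mathbb E}[(1+\xi_{y\tau})^2\mid\mathcal H_\tau]=1+o_{y\tau}$,
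$$\hat{\mathbb E}[p_{\tau+1}\mid\mathcal H_\tau,\Gamma=\gamma]=\sum_{\gamma'\text{ safe}}\mu_\tau(\gamma')\prod_{y\in U\cap U'}(1+o_{y\tau})\ge p_\tau+u_\tau,$$
where $u_\tau=\sum_{y\in U}h_{y\tau}o_{y\tau}$. On $\{\Gamma=\gamma\}$ we have $W(S)=\sum_\tau u_\tau$.

**Step-3 (Exponential moment).** Put $Y_\tau=(2-p_\tau)\exp(\frac12\sum_{i<\tau}u_i)$. Because
$$(2-p_\tau-u_\tau)e^{u_\tau/2}\le(2-p_\tau)(1-u_\tau/2)e^{u_\tau/2}\le2-p_\tau,$$
$Y_\tau$ is a supermartingale given $\Gamma=\gamma$. Since $Y_0\le2$ and $Y_n\ge e^{W(S)/2}$, the bound holds conditionally on every safe $\gamma$. For all other $\gamma$, $W(S)=0$. ∎

### C.3 Proof of Lemma 3

**Step-1 (One projection dominates all nodes).** Fix $v$, $\omega$ and $S_0,\dots,S_J$. Let $\Pi$ project onto the column space of the matrix with rows
$$\mathbb 1\{S_j\cap R=\emptyset\}\,x(A(S_j))^\top.$$
For $y\in R$, (6) shows that this matrix is obtained from the one defining $\Pi^y$ by zeroing the rows with $S_j\cap R\ne\emptyset$.

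For a matrix with rows $a_i^\top$, the $j$th diagonal entry of its projection is
$$\sup_\theta\frac{(a_j^\top\theta)^2}{\sum_i(a_i^\top\theta)^2},$$
with $0/0=0$. Zeroing other rows cannot decrease it. Hence $\Pi^y_{jj}\le\Pi_{jj}$ whenever $W_y(S_j)\ne0$.

Using $\sum_i(\Pi^y_{ij})^2=\Pi^y_{jj}$ and $\operatorname{tr}\Pi\le D$, we obtain
$$\sum_{i,j=0}^J\sum_y(\Pi^y_{ij})^2W_y(S_j)\le\sum_j\Pi_{jj}W(S_j)\le D\max_jW(S_j).\tag{8}$$
By Lemma 2 and Jensen's inequality, the right side has expectation at most $2D\log(2J+2)$.

**Step-2 (Choosing the design).** Draw $S_0,\dots,S_J$ independently from any distribution $q$ on $\mathcal B$. By exchangeability, each index $i$ contributes equally to the expectation of (8). Thus $\mathbb E\mathsf v\le2D\log(2J+2)$. Likewise, $\operatorname{tr}\Pi^y\le D$ gives $\mathbb E\mathsf b\le nD/J$.

Consider the finite zero-sum game in which one player chooses $S$, the other chooses $\mathbf S$, and the first receives
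$$\frac{\mathsf v(S,\mathbf S)}{2D\log(2J+2)}+\frac{J\,\mathsf b(S,\mathbf S)}{nD}.$$
Against any $q$, the response $q^{\otimes J}$ holds the payoff to at most $2$. The minimax theorem gives one $\lambda$ doing so for every $S$. Both terms are nonnegative, and $\mathsf b\le n$ always. ∎

### C.4 Proof of Lemma 4

The function $\sqrt\chi$ is even, and is increasing and concave on $[0,\infty)$, so it is subadditive. By Minkowski's inequality, $\sqrt{L_{S,y}}$ is subadditive too. Also, $L_{S,y}(a\theta)\le L_{S,y}(\theta)$ for $|a|\le1$. On $\Delta-\hat w_y$ we have $L_{S,y}\le2$, since the argument of $\chi$ is a likelihood ratio minus one.

Fix $y$ and a distribution $q$ on $\mathcal B$. For $0\le i\le\lceil\log_2(2T)\rceil$, let
$$\Theta_i=\{\theta\in\Delta-\hat w_y:L_{q,y}(\theta)\le2^i/T\}.$$
Take a barycentric spanner $b_1,\dots,b_d$ of this compact set (Appendix D). Every $\theta\in\Theta_i$ satisfies $L_{S,y}(\theta)\le D\sum_jL_{S,y}(b_j)$. Therefore
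$$\mathbb E_{S\sim q}\sup_{\theta\in\Theta_i}L_{S,y}(\theta)\le D^22^i/T.$$
If $i$ is the first index with $\theta\in\Theta_i$, then $L_{q,y}(\theta)+1/T\ge2^{i-1}/T$.

Let $G(S,\pi)$ denote the left side of the lemma. Summing over $i$ and $y$ gives $\mathbb E_{S\sim q}G(S,q)\le CnD^2\ell$. The function $G(S,\cdot)$ is convex and continuous, so
$$\min_\pi\max_SG(S,\pi)=\max_q\min_\pi\mathbb E_{S\sim q}G(S,\pi)\le CnD^2\ell.\qquad∎$$

### C.5 Proof of Lemma 5

Normalize the uniform measure on $\Delta$ and put $a=1/(T+1)$. The set $(1-a)w_y+a\Delta$ has measure $a^{D-1}$. Telescoping (1) gives
$$\prod_t\hat w_{t,y}^\top z_y^{(t)}=\int_\Delta\prod_tu^\top z_y^{(t)}\,du\ge a^{D-1}(1-a)^T\prod_tw_y^\top z_y^{(t)}.$$
Let $Q_t$ be the ratio $P_{\hat w_t,S^{(t)}}/P_{w,S^{(t)}}$ at the observed cascade. Multiplying over nodes gives $-\sum_t\log Q_t\le nD\ell$.

Given the past, $\sqrt{Q_t}$ has mean $1-\eta_t/2\le e^{-\eta_t/2}$. Thus $\prod_t\sqrt{Q_t}\,e^{\eta_t/2}$ has mean at most one. Markov's inequality gives $\sum_t\eta_t\le nD\ell+2\log T\le2nD\ell$ with probability at least $1-1/T$. ∎

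### C.6 Proof of Lemma 6

**Step-1 (One node).** Fix $y$. Write $r_\tau=r_{y,\tau}$ and $Z_\tau=\prod_ur_{u,\tau}$. Let $\zeta$ be the first $\tau\le n$ with $Z_\tau<1/4$ or $r_\tau>4$, and let $\zeta=\infty$ if there is none. Put $\zeta'=\min\{\zeta,n\}$. For $\tau<\zeta'$, define
$$\kappa_{u\tau}=1-\hat{\mathbb E}\big[\sqrt{r_{u,\tau+1}/r_{u,\tau}}\mid\mathcal H_\tau\big]\in[0,1],\qquad \kappa_\tau=1-\prod_u(1-\kappa_{u\tau})\ge\kappa_{y\tau}.$$
Conditional independence and the supermartingale property of $\sqrt{Z_\tau}$ give
$$\hat{\mathbb E}(\sqrt{Z_{\zeta'}}-1)^2=2\hat{\mathbb E}\sum_{\tau<\zeta'}\sqrt{Z_\tau}\,\kappa_\tau\le H_S^2.$$
Before $\zeta'$ we have $\sqrt{r_\tau}\le4\sqrt{Z_\tau}$. Hence
$$\hat{\mathbb E}(\sqrt{r_{\zeta'}}-1)^2=2\hat{\mathbb E}\sum_{\tau<\zeta'}\sqrt{r_\tau}\,\kappa_{y\tau}\le4H_S^2.$$
On $\{\zeta\le n\}$, considering $r_\zeta>4$ and $r_\zeta\le4$ separately shows that
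$$1+r_\zeta\le5(\sqrt{r_\zeta}-1)^2+20(\sqrt{Z_\zeta}-1)^2.$$
Optional stopping now gives $\hat{\mathbb E}[(1+r_n)\mathbb 1\{\zeta\le n\}]\le40H_S^2$. Thus $\hat{\mathbb E}(\sqrt{r_n}-1)^2\le44H_S^2$. The first claim follows from $\chi(r-1)\le6(\sqrt r-1)^2$ for $r\ge0$.

**Step-2 (The remainder).** The variable $X=\prod_y(1+s_y)-1-s$ has mean zero under $\hat{\mathbb P}$. Put $a=\sum_y|s_y|$. If $a\le1$, then $|X|\le e^a-1-a\le a^2$. If $a>1$, the product is nonnegative, so $-X\le1+a\le2a$.

The negative part of $X$ is therefore at most $2\chi(a)\le2n\sum_y\chi(s_y)$. Hence $\hat{\mathbb E}|X|\le4nL_S$. The quantity to be bounded is $|\hat{\mathbb E}[fX]|$. ∎

### C.7 Proof of Theorem 1

Fix a round, condition on the past, and take $S\in\mathcal B$. Each design is used with probability $1/2$, so the mean squared Hellinger distance under either is at most $2\eta_t$. Lemmas 4 and 6 give
$$L_S\le CnD^2\ell(\eta_t+1/T).\tag{9}$$
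Entries of a projection lie in $[-1,1]$, so Lemma 1 gives $|\psi_S|\le n^2J$.

**Step-1 (Bias).** By Lemmas 1 and 6,
$$\Big|F(S,w)-F(S,\hat w)-\frac1n\sum_{v,y}\hat{\mathbb E}[\delta_y^\top\phi_y(S)]\Big|\le4nL_S.$$
For the cascade from $S_j$, the same lemmas give $|\mathbb E_w\psi_S-\hat{\mathbb E}[\psi_Ss]|\le Cn^4JH_{S_j}^2$. By Lemma 1 and (2), the average of $\hat{\mathbb E}[\psi_Ss]$ over $j$ is
$$\frac1n\sum_{v,y}\hat{\mathbb E}\sum_{j=1}^J\Pi^y_{0j}\,\delta_y^\top\phi_y(S_j)=\frac1n\sum_{v,y}\hat{\mathbb E}[(1-\Pi^y_{00})\,\delta_y^\top\phi_y(S)].$$

It remains to bound the term involving $\Pi^y_{00}$. Apply (7) with $g_y=\delta_y^\top\phi_y(S)$. On $\mathcal E_y$, we have $|g_y|\le\min\{1,|s_y|\}$, so $\hat{\mathbb E}(\delta_y^\top\phi_y(S))^2\le L_{S,y}(\delta_y)$. By Cauchy–Schwarz and $(\Pi^y_{00})^2\le\Pi^y_{00}$, that term has $\lambda$-average at most $\sqrt{L_S\,\mathbb E_\lambda\mathsf b}$ in absolute value.

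The factor $2$ in the algorithm cancels the probability of tails. Lemma 3 thus yields
$$|\mathbb E\hat F_t(S)-F(S,w)|\le\sqrt{2n\min\{1,D/J\}L_S}+4nL_S+Cn^4J\eta_t.\tag{10}$$

**Step-2 (Variance).** The inequality $p\le2\hat p+2(\sqrt p-\sqrt{\hat p})^2$ gives
$$\mathbb E_w\psi_S^2\le2\hat{\mathbb E}\psi_S^2+2n^4J^2H_{S_j}^2.$$
By Jensen's inequality over $v$ and Lemma 1, the average of $\hat{\mathbb E}\psi_S^2$ over $j$ is at most $\mathsf v(S,\mathbf S)$. Lemma 3 gives
$$\operatorname{Var}\hat F_t(S)\le C\big(D\log(2J+2)+n^4J^2\eta_t\big).\tag{11}$$

**Step-3 (Accuracy of a phase).** Consider a completed phase of length $m$. On the event of Lemma 5, (9) shows that the values of $L_S$ sum to at most $Cn^2D^3\ell^2$. By (10) and Cauchy–Schwarz, the biases then sum to at most $C(K_1\sqrt m+K_2)$. By (11), the conditional variances sum to at most
$$\bar v=C\big(mD\log(2J+2)+n^5J^2D\ell\big).$$

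Apply Freedman's inequality with this $\bar v$ and increment bound $4n^2J$. Since $\Lambda\le Cn\ell$, the resulting deviation is also at most $C(K_1\sqrt m+K_2)$. Take a union bound over seed sets and phases. With probability at least $1-2/T$, every completed phase satisfies
$$|\bar F(S)-F(S,w)|\le\varepsilon(m)\qquad\text{for all }S\in\mathcal B,$$
provided $C_0$ is large enough.

**Step-4 (Regret).** On this event, an optimal set is never removed. Every set surviving a phase of length $m$ has spread within $4n\varepsilon(m)$ of the optimum. Both designs play only surviving sets, and the next phase has at most $2m$ rounds. Including the first round and the failure event,
$$\mathrm{Reg}(T)\le3n+\sum_{m=2^i\le T}8nm\,\varepsilon(m)\le Cn(K_1\sqrt T+K_2\ell).$$
For $J=n^3D^3$, we have $K_1\le C\ell\sqrt{D\log(2|\mathcal A|)}$ and $K_2\le2n^8D^4\ell^2$. ∎

## Appendix D: Supplemental Lemmas

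**Lemma 7 (Freedman 1975).** *Let $X_1,\dots,X_m$ be martingale differences with $|X_i|\le b$, and let $\Sigma$ be the sum of their conditional variances. For all $\bar v,\Lambda>0$,*
$$\mathbb P\Big(\Big|\sum_iX_i\Big|\ge\sqrt{2\bar v\Lambda}+b\Lambda,\ \Sigma\le\bar v\Big)\le2e^{-\Lambda}.$$

**Lemma 8 (Barycentric spanners; Awerbuch and Kleinberg 2008).** *Every compact $\Theta\subset\mathbb R^D$ contains $d\le D$ points such that every element of $\Theta$ is a linear combination of them with coefficients in $[-1,1]$.*

**Lemma 9 (Minimax theorem; Sion 1958).** *Let $f(\pi,q)$ be continuous on a product of finite-dimensional simplices, convex in $\pi$, and concave in $q$. Then $\min_\pi\max_qf=\max_q\min_\pi f$.*
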